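# Nondominated elements for monotone Bishop-Phelps ordering structures in Hilbert space: the sharp constant √3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We examine how far an existence theorem of Eichfelder and Ha can be improved. The ordering cones are Bishop-Phelps cones generated by a map $\ell$ which is Lipschitz of rank $K$. Combined with Jung's inequality, their theorem gives a nondominated element in every compact subset of a Hilbert space whose diameter $d$ satisfies $Kd<\sqrt2$. We prove that a closed bounded set with $Kd<\sqrt3$ has a local nondominated element, and a global one if $\ell$ is monotone. In infinite dimensional Hilbert spaces $\sqrt3$ is best possible for both statements. For global elements and arbitrary Lipschitz maps we locate the best constant for these spaces between $3/2$ and $\pi/2$. In a hyperplane of $L^1$ the original constant cannot be improved, even for skew linear $\ell$.

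**Key Words:** Vector optimization, variable ordering structure, Bishop-Phelps cone, nondominated element, Jung's theorem, Fejér kernel.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C48, 52A40, 42A05.

## 1 Introduction

In Yu's model of preferences [16], each outcome carries its own cone of dominated directions, and one looks for outcomes which no other outcome dominates. The resulting relation may have cycles. Hence even a finite set can fail to have a nondominated element, and existence theorems have to limit the variation of the cones.

Eichfelder and Ha [6] gave a quantitative condition of this kind for the Bishop-Phelps cones (BP cones) [2]
$$\mathcal D(y)=\{u\mid \|u\|\le \ell(y)(u)\}.$$
Let $\ell$ be Lipschitz of rank $K$ and let $A$ be compact with radius $R$ and diameter $d$. After a translation, [6, Theorem 3.19] yields a nondominated element of $A$ whenever $KR<1$. In a Hilbert space Jung's inequality turns this into the sufficient condition $Kd<\sqrt2$. Monotone maps $\ell$ enter [6] at another place: linear monotone maps are those for which the optimality conditions are shown to be sufficient.

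The theory has since been extended to proper optimality [7], to existence for general variable preference relations [13] and to variational principles [1]; see also the monograph [5]. We know of no improvement of the condition $KR<1$. This condition forces a single linear functional to be strictly positive on all the cones $\mathcal D(a)\setminus\{0\}$, $a\in A$. An improvement has to work without such a functional.

Our main result is that in a Hilbert space the radius can be replaced by
$$\varrho=\frac{2R}{\sqrt3}\sqrt{1-\frac{R^2}{d^2}}\ \le\ \min\Big\{R,\frac d{\sqrt3}\Big\},$$
provided that $\ell$ is monotone or that local nondominated elements are sought. For every integer $N\ge2$ we construct a closed curve with $2R^2/d^2=1-1/N$ and a skew linear map for which existence fails as soon as $K\varrho>1$. Thus $\sqrt3$ is the exact threshold for $Kd$ in infinite dimensions. In dimension $n$ the threshold exceeds $\sqrt3$ by a term of order $n^{-2}$.

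Both monotonicity and the inner product matter. Without monotonicity, the threshold for global elements in an infinite dimensional Hilbert space lies in $[3/2,\pi/2]$, hence strictly between $\sqrt2$ and $\sqrt3$. We do not determine its exact value. In a hyperplane of $L^1$ the constant in $KR<1$ is optimal for every ratio $d/R\in(1,2]$.

Several of our tools are classical. The passage from cycles to a scalar function follows Rockafellar [14]. The use of Fourier series for closed curves goes back to Hurwitz [11], and the quadratic form we estimate is that of Douglas [4]. The weights in Lemma 3.1 were suggested by the linear programming bounds of Cohn and Kumar [3], and the case $q=0$ of that lemma is related to Glasser's bound for the mean difference [9]. The operator in Section 5.2 is a continuous variant of Gossez's operator [10].

Section 2 fixes the notation and reduces existence to an inequality for cycles. Section 3 proves this inequality. The existence theorem and the extremal curves are given in Section 4. Section 5 treats nonmonotone maps and general Banach spaces, and Section 6 contains final remarks.

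## 2 Auxiliary: thresholds, radii and cycles

### 2.1 Nondominated elements and thresholds

Throughout, $Y$ is a real Banach space, $\ell:Y\to Y^*$ is Lipschitz of rank $K>0$, and $A\subset Y$ is closed and bounded with at least two points. Hilbert spaces are identified with their duals. The map $\ell$ is *monotone* if $(\ell(a)-\ell(b))(a-b)\ge0$ for all $a,b$. A linear map is *skew* if $\ell(y)(y)=0$ for all $y$. Skew maps are monotone.

**Definition 2.1.** A point $a$ *dominates* $b\ne a$ if $\ell(a)(b-a)\ge\|b-a\|$. It *strictly dominates* $b$ if this inequality is strict.

(i) A point $\bar a\in A$ is a *nondominated element* of $A$ if no point of $A$ dominates it.

(ii) If $\|\ell(a)\|_*>1$ for all $a\in A$, then $\bar a\in A$ is *weakly nondominated* if no point of $A$ strictly dominates it.

The *local* notions are obtained by intersecting $A$ with a neighborhood of $\bar a$.

By [6, Theorem 3.7] these are the notions used in [6]. In terms of the scalarizing functional
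$$\xi_{\bar a}(a)=\ell(a)(a-\bar a)+\|a-\bar a\|$$
of that paper, (i) means $\xi_{\bar a}>0$ on $A\setminus\{\bar a\}$, and (ii) means $\xi_{\bar a}\ge0$ on $A$.

We write
$$d=\sup_{a,b\in A}\|a-b\|,\qquad R=\inf_{z\in Y}\sup_{a\in A}\|a-z\|.$$

**Definition 2.2.** The threshold $c(Y)$ is the supremum of all $c$ such that, for all $A$, $\ell$ and $K$ as above, $Kd<c$ implies that $A$ has a nondominated element. Allowing only monotone maps defines $c_{\rm mon}(Y)$. Allowing all Lipschitz maps, but asking for a local nondominated element, defines $c_{\rm loc}(Y)$.

### 2.2 Radius and diameter in Hilbert spaces

In a Hilbert space one has $d^2/4\le R^2\le d^2/2$ [15]. In dimension $n$ one has $R^2\le nd^2/(2n+2)$ [12]. We put
$$q:=1-\frac{2R^2}{d^2}\in\Big[0,\frac12\Big],\qquad \varrho:=d\sqrt{\frac{1-q^2}{3}}. \tag{1}$$
This is the number $\varrho$ from the introduction. Clearly $\varrho\le d/\sqrt3$, and $\varrho^2=\frac23(1+q)R^2\le R^2$. In dimension $n$ we have $q\ge1/(n+1)$.

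### 2.3 Cycles

A *cycle* in $A$ is a sequence $a_0,\dots,a_m=a_0$ of points of $A$. Its steps have the lengths $h_i=\|a_{i+1}-a_i\|$, and its length is $L=\sum_{i=0}^{m-1}h_i$. Steps of length zero contribute nothing to the sums below, so we assume $h_i>0$ when proving inequalities for cycles.

**Proposition 2.3.** *Let $M,\lambda\ge0$ and let $g:A\times A\to\mathbb R$ satisfy $|g(a,b)|\le M\|b-a\|$. Suppose that $\sum_i g(a_i,a_{i+1})\le\lambda L$ for every cycle in $A$.*

*(i) For every $\mu>\lambda$ there is $\bar a\in A$ with $g(a,\bar a)<\mu\|\bar a-a\|$ for all $a\in A\setminus\{\bar a\}$.*

*(ii) If $A$ is compact, there is $\bar a\in A$ with $g(a,\bar a)\le\lambda\|\bar a-a\|$ for all $a\in A$.*

*Proof.* Put $p(a,b)=g(a,b)-\lambda\|b-a\|$ and fix $a^*\in A$. Let $f(a)$ be the supremum of $\sum_i p(a_i,a_{i+1})$ over all finite sequences in $A$ leading from $a^*$ to $a$. Closing such a sequence to a cycle shows that
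$$p(a^*,a)\le f(a)\le-p(a,a^*).$$
Appending one step gives
$$g(a,b)\le f(b)-f(a)+\lambda\|b-a\|\quad\text{for all }a,b\in A. \tag{2}$$
Hence $f$ is bounded and Lipschitz of rank $M+\lambda$.

By Ekeland's principle [8], applied on the complete metric space $A$, there is $\bar a$ with $f(\bar a)<f(a)+(\mu-\lambda)\|a-\bar a\|$ for all $a\ne\bar a$. Now (i) follows from (2). For (ii), let $\bar a$ minimize $f$. □

For a cycle we write
$$S:=\sum_{i=0}^{m-1}\ell(a_i)(a_{i+1}-a_i).$$

**Corollary 2.4.** *If there is $\lambda\in[0,1)$ with $S\le\lambda L$ for all cycles in $A$, then $A$ has a nondominated element. This is the case if $KR<1$. In particular, all three thresholds are at least $1$.*

*Proof.* Apply Proposition 2.3(i) with $g(a,b)=\ell(a)(b-a)$ and $\mu=1$. For each $z\in Y$ we have $S=\sum_i(\ell(a_i)-\ell(z))(a_{i+1}-a_i)$, which yields $S\le KRL$. Finally, $R\le d$. □

## 3 An inequality for closed curves in Hilbert space

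### 3.1 A trigonometric estimate

**Lemma 3.1.** *For every $q\in[0,\frac12]$ there are numbers $w_k\ge0$ with $\sum_{k\ge1}w_k=\frac{\pi^2}6(1-q)^2$ such that*
$$\frac\pi2|\theta|\le\frac{\theta^2}4+\frac{\pi^2q}3+\sum_{k\ge1}w_k(1-\cos k\theta)\quad\text{for all }\theta\in\mathbb R. \tag{3}$$

*Proof.* The even function $B(x)=\sum_{k\ge1}(1-\cos kx)/k^2$ coincides on $[0,2\pi]$ with $P(x)=\pi x/2-x^2/4$. Outside this interval $P<0\le B$. Thus $B\ge P$ on $\mathbb R$.

Let $Z$ be the sum of two independent random variables uniformly distributed on $[-\pi q,\pi q]$, with $Z=0$ if $q=0$. Then $Z$ is symmetric, $|Z|\le\pi$, and
$$\mathbb E|Z|=\frac{2\pi q}3,\qquad \mathbb EZ^2=\frac{2\pi^2q^2}3,\qquad \mathbb E\cos kZ=\Big(\frac{\sin\pi qk}{\pi qk}\Big)^2,$$
where the last expression means $1$ if $q=0$. Put $w_k=k^{-2}\,\mathbb E\cos kZ\ge0$. We have
$$\mathbb EB(Z)=\mathbb EP(|Z|)=\frac{\pi^2q}3-\frac{\pi^2q^2}6 .$$
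Therefore $\sum_k w_k=\pi^2/6-\mathbb EB(Z)$ has the asserted value. By the symmetry of $Z$,
$$\begin{aligned}
\sum_{k\ge1}w_k(1-\cos k\theta)&=\mathbb EB(|\theta|+Z)-\mathbb EB(Z)\\
&\ge\mathbb EP(|\theta|+Z)-\mathbb EB(Z)\\
&=\frac\pi2|\theta|-\frac{\theta^2}4-\frac{\pi^2q}3 .\qquad\square
\end{aligned}$$

### 3.2 Curves and cycles

Let $Y$ be a Hilbert space. For an $L$-periodic, locally square integrable map $u:\mathbb R\to Y$ we use the Fourier coefficients
$$\hat u_j=\frac1L\int_0^Lu(s)e^{-\mathrm i\omega_js}\,ds,\qquad \omega_j=\frac{2\pi j}L,\quad j\in\mathbb Z,$$
which lie in the complexification of $Y$. Parseval's identity gives
$$\frac1L\int_0^L\|u(s+t)-u(s)\|^2ds=2\sum_j(1-\cos\omega_jt)\|\hat u_j\|^2. \tag{4}$$

**Proposition 3.2.** *Let $R,d,q,\varrho$ be related by (1). Let $u:\mathbb R\to Y$ be $L$-periodic and Lipschitz of rank $1$, and suppose that its image has radius at most $R$ and diameter at most $d$. Then*
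$$\sum_j|\omega_j|\,\|\hat u_j\|^2\le\varrho .$$

*Proof.* Parseval's identity for $u'$ and for $u-z$ with $z\in Y$, together with (4), yields
$$\sum_j\omega_j^2\|\hat u_j\|^2\le1,\qquad \sum_{j\ne0}\|\hat u_j\|^2\le R^2,\qquad \sum_j(1-\cos\omega_jt)\|\hat u_j\|^2\le\frac{d^2}2 \tag{5}$$
for all $t$. Insert $\theta=\pi\varrho\,\omega_j$ in (3), multiply by $\|\hat u_j\|^2$ and sum over $j\ne0$. Using (5) with $t=k\pi\varrho$, and $R^2=(1-q)d^2/2$, we obtain
$$\begin{aligned}
\frac{\pi^2\varrho}2\sum_j|\omega_j|\|\hat u_j\|^2
&\le\frac{\pi^2\varrho^2}4+\frac{\pi^2q(1-q)d^2}6+\frac{\pi^2(1-q)^2d^2}{12}\\
&=\frac{\pi^2\varrho^2}4+\frac{\pi^2(1-q^2)d^2}{12}
=\frac{\pi^2\varrho^2}2 .\qquad\square
\end{aligned}$$

**Theorem 3.3.** *Let $Y$ be a Hilbert space. Every cycle in $A$ satisfies*
$$\sum_{i=0}^{m-1}\Big\langle\frac{\ell(a_i)+\ell(a_{i+1})}2,\ a_{i+1}-a_i\Big\rangle\le K\varrho L. \tag{6}$$

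*Proof.* Put $s_0=0$ and $s_{i+1}=s_i+h_i$. Let $u$ and $v$ be the $L$-periodic maps which are affine on each $[s_i,s_{i+1}]$ and satisfy
$$u(s_i)=a_i,\qquad v(s_i)=\ell(a_i)/K.$$
Both are Lipschitz of rank $1$. Neither the map $\ell/K$ nor the passage to a convex hull increases radius or diameter. Hence Proposition 3.2 applies to $u$ and to $v$. The left-hand side of (6) equals
$$K\int_0^L\langle v,u'\rangle\,ds\le KL\sum_j|\omega_j|\,\|\hat v_j\|\,\|\hat u_j\|,$$
and the Cauchy-Schwarz inequality bounds the last sum by $\varrho$. □

## 4 The existence result and its sharpness

### 4.1 Existence result

**Theorem 4.1.** *Let $A$ be a closed bounded subset of a Hilbert space, let $\ell$ be Lipschitz of rank $K$, and let $\varrho$ be given by (1).*

*(i) If $K\varrho<1$, then $A$ has a local nondominated element. More precisely, for every $r$ with $0<r<2(1/K-\varrho)$, some $\bar a\in A$ is dominated by no $a\in A$ with $\|a-\bar a\|\le r$.*

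*(ii) If $K\varrho<1$ and $\ell$ is monotone, then $A$ has a nondominated element.*

*(iii) If $K\varrho\le1$, $\ell$ is monotone, $A$ is compact and $\|\ell(a)\|>1$ for all $a\in A$, then $A$ has a weakly nondominated element.*

*Proof.* Let $g(a,b)=\frac12\langle\ell(a)+\ell(b),b-a\rangle$. Since $\ell$ is bounded on $A$, Theorem 3.3 shows that Proposition 2.3 applies with $\lambda=K\varrho$. For all $a,\bar a\in A$ we have
$$\xi_{\bar a}(a)=\|a-\bar a\|-g(a,\bar a)+\tfrac12\langle\ell(a)-\ell(\bar a),a-\bar a\rangle. \tag{7}$$

(i) Take $\bar a$ from Proposition 2.3(i) with $\mu=1-Kr/2>K\varrho$. For $a\in A$ with $0<\|a-\bar a\|\le r$, identity (7) gives
$$\xi_{\bar a}(a)>\frac{Kr}2\|a-\bar a\|-\frac K2\|a-\bar a\|^2\ge0 .$$

(ii) The last term in (7) is nonnegative. Use Proposition 2.3(i) with $\mu=1$.

(iii) Argue as in (ii), using Proposition 2.3(ii). □

### 4.2 Extremal curves

For $N\ge2$ we regard $\mathbb C^{N-1}$ as a real Hilbert space of dimension $2N-2$. The following curve is built from the coefficients of the Fejér kernel:
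$$\gamma(t)=\big(\sqrt{N-j}\;e^{\mathrm ijt}\big)_{j=1}^{N-1},\qquad A_N=\gamma(\mathbb R).$$

**Theorem 4.2.** *The compact set $A_N$ has*
$$d=N,\qquad R^2=\frac{N(N-1)}2,\qquad q=\frac1N,\qquad \varrho=\sqrt{\frac{N^2-1}3}.$$
*Let $\ell(y)=K\mathrm iy$, a skew linear map of norm $K$. If $K\varrho>1$, then $\|\ell(a)\|>1$ on $A_N$, and $A_N$ has no local weakly nondominated element.*

*Proof.* We have $\|\gamma(t)\|^2=N(N-1)/2$, and $\gamma$ has mean zero. The mean of $\|\gamma(t)-z\|^2$ is therefore $N(N-1)/2+\|z\|^2$, which determines $R$. Next,
$$\|\gamma(s+t)-\gamma(s)\|^2=2\sum_{j=1}^{N-1}(N-j)(1-\cos jt)=N^2-\Big|\sum_{k=0}^{N-1}e^{\mathrm ikt}\Big|^2 .$$
The last sum vanishes at $t=2\pi/N$, so $d=N$. The values of $q$ and $\varrho$ follow from (1).

Furthermore,
$$\langle\mathrm i\gamma,\gamma'\rangle=\sum_{j=1}^{N-1}j(N-j)=\frac{N(N^2-1)}6,\qquad
\|\gamma'\|^2=\sum_{j=1}^{N-1}j^2(N-j)=\frac{N^2(N^2-1)}{12}.$$
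Hence
$$\langle\mathrm i\gamma(t),\gamma'(t)\rangle=\varrho\,\|\gamma'(t)\|\quad\text{for all }t. \tag{8}$$

Let $K\varrho>1$. Then $\|\ell(\gamma(t))\|=KR\ge K\varrho>1$, and (8) gives
$$\lim_{h\downarrow0}\frac{\langle\ell(\gamma(t-h)),\gamma(t)-\gamma(t-h)\rangle}{\|\gamma(t)-\gamma(t-h)\|}=K\varrho>1 .$$
So $\gamma(t-h)$ strictly dominates $\gamma(t)$ for all sufficiently small $h>0$. □

Thus the constant $1$ in all three parts of Theorem 4.1 is optimal at each of the values $q=\frac12,\frac13,\frac14,\dots$ Put
$$\kappa_N=\sqrt3\,(1-N^{-2})^{-1/2}.$$

**Theorem 4.3.** *Let $Y$ be a Hilbert space.*

*(i) If $Y$ is infinite dimensional, then $c_{\rm mon}(Y)=c_{\rm loc}(Y)=\sqrt3$.*

*(ii) If $\dim Y=n\ge2$, then $c_{\rm mon}(Y)$ and $c_{\rm loc}(Y)$ lie in $[\kappa_{n+1},\,\kappa_{\lfloor n/2\rfloor+1}]$.*

*Proof.* We always have $\varrho\le d/\sqrt3$, and in dimension $n$ we have $\varrho\le d/\kappa_{n+1}$. Theorem 4.1 gives the lower bounds.

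If $\dim Y\ge2N-2$, embed $\mathbb C^{N-1}$ isometrically in $Y$. Extend the map of Theorem 4.2 linearly, by zero on the orthogonal complement. For $A_N$ the condition $K\varrho>1$ reads $Kd>\kappa_N$. Hence both thresholds are at most $\kappa_N$. Let $N\to\infty$ for (i), and take $N=\lfloor n/2\rfloor+1$ for (ii). □

**Remark 4.4.** In Theorem 4.2 even the Fermat rule of [6, Theorem 4.5] for the objective map $\gamma$ has no solution. Indeed, $\|y^*-\ell(\gamma(t))\|\le1$ and (8) imply
$$\langle y^*,\gamma'(t)\rangle\ge(K\varrho-1)\|\gamma'(t)\|>0 .$$

The example can also be given cones with a large common part. Add a unit vector $e$ orthogonal to $\mathbb C^{N-1}$, extend $\ell$ as above, and replace it by $\ell+Me$. This preserves monotonicity, the Lipschitz rank and the domination relation on $A_N$. If $0<\delta<1$ and $M\delta\ge1+KR$, then every $\mathcal D(a)$ with $a\in A_N$ contains the cone $\{u\mid\langle e,u\rangle\ge\delta\|u\|\}$.

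**Remark 4.5.** If $KR<1$, there is $z$ with $\|\ell(a)-\ell(z)\|<1$ on $A$. Then $\ell(z)$ is strictly positive on every $\mathcal D(a)\setminus\{0\}$, $a\in A$.

Theorem 4.1 goes beyond this situation. Take $A_N$ with $N\ge3$ and $\ell(y)=K\mathrm iy$ with $1/R<K<1/\varrho$. The vector $\mathrm i\gamma(t)$ is interior to $\mathcal D(\gamma(t))$, and these vectors have mean zero. So no nonzero linear functional is nonnegative on all these cones.

**Remark 4.6.** Proposition 3.2 also gives a sharp isoperimetric inequality. Let $u$ be the arclength parametrization of a closed curve of length $L$ in $\mathbb R^n$, and let $d$ and $\varrho$ refer to its image. The area of the harmonic disk spanning the curve is at most half its Dirichlet integral, that is, at most
$$\pi\sum_j|j|\,\|\hat u_j\|^2\le\frac{\varrho L}2\le\frac{dL}{2\sqrt3}.$$
Conversely, let $V$ be a Lipschitz disk spanning $\gamma$. Stokes' theorem and (8) give
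$$\varrho L=2\iint\langle\mathrm iV_x,V_y\rangle\,dx\,dy\le2\,\mathrm{area}(V).$$
Letting $N\to\infty$ shows that $1/(2\sqrt3)$ is the best constant independent of $n$.

## 5 The role of monotonicity and of the inner product

### 5.1 Arbitrary Lipschitz maps in Hilbert spaces

The bound $\sqrt2$ can be improved for global elements even without monotonicity.

**Theorem 5.1.** *Let $A$ be a closed bounded subset of a Hilbert space and let $\ell$ be Lipschitz of rank $K$. Then $A$ has a nondominated element in each of the following cases:*

*(i) $Kd\le3/2$;*

*(ii) $Kd<\pi/2$, and distinct points of $A$ have distance at least $d/2$.*

*Proof.* In both cases we verify the assumption of Corollary 2.4.

(i) Given a cycle, define $s_i$ and $u$ as in the proof of Theorem 3.3. Now let $v$ be the $L$-periodic step function with value $\ell(a_i)$ on $[s_i,s_{i+1})$. Then $S=\int_0^L\langle v,u'\rangle\,ds$.

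The norms of the jumps of $v$ in one period add up to at most $KL$. Hence
$$\int_0^L\|v(s+t)-v(s)\|\,ds\le tKL\quad\text{for }t\ge0 .$$
Also $\|v(s+t)-v(s)\|\le Kd$. Together these estimates give
$$\frac1L\int_0^L\|v(s+t)-v(s)\|^2ds\le K^2d\min\{t,d\}.$$
Put $\beta=1/(2d)$, multiply by $\frac12\beta e^{-\beta t}$ and integrate over $t>0$. By (4),
$$\sum_j\frac{\omega_j^2}{\omega_j^2+\beta^2}\|\hat v_j\|^2\le K^2d\,\frac{1-e^{-\beta d}}{2\beta}=K^2d^2(1-e^{-1/2}).$$
By (5) and $R^2\le d^2/2$,
$$\sum_{j\ne0}(\omega_j^2+\beta^2)\|\hat u_j\|^2\le\frac98 .$$
The Cauchy-Schwarz inequality now yields
$$\frac SL\le\sum_{j\ne0}|\omega_j|\|\hat v_j\|\|\hat u_j\|\le Kd\sqrt{\tfrac98(1-e^{-1/2})}.$$
The square root is smaller than $2/3$, because $e<(81/49)^2$.

(ii) For an $m$-periodic sequence $x=(x_i)$ in $Y$, let $(\tilde x_j)$ be its unitary discrete Fourier transform. Put
$$E(x)=\sum_{j=0}^{m-1}2\sin(\pi j/m)\,\|\tilde x_j\|^2 .$$
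The expansion $2|\sin(\theta/2)|=\frac8\pi\sum_{k\ge1}\frac{1-\cos k\theta}{4k^2-1}$ gives
$$E(x)=\frac4\pi\sum_{k\ge1}\frac1{4k^2-1}\sum_{i=0}^{m-1}\|x_{i+k}-x_i\|^2 .$$
Note that $\sum_{k\ge2}(4k^2-1)^{-1}=1/6$, and that $2h^2+d^2\le3hd$ for $d/2\le h\le d$. So both $x_i=a_i$ and $x_i=\ell(a_i)/K$ satisfy
$$E(x)\le\frac2{3\pi}\sum_i(2h_i^2+d^2)\le\frac2\pi\,dL .$$
The Fourier multiplier of the forward difference has modulus $2\sin(\pi j/m)$. By the Cauchy-Schwarz inequality, $S\le\frac2\pi KdL$. □

The next example shows that (ii) is sharp.

**Example 5.2.** Let $N\ge3$, and let $H\subset\mathbb R^N$ be the Euclidean hyperplane of vectors with coordinate sum zero. Let $a_1,\dots,a_N$ be the orthogonal projections of the standard basis vectors onto $H$, with indices modulo $N$. They form a set $A$ with all mutual distances equal to $d=\sqrt2$.

Let $Q$ be the cyclic shift on $H$, so that $Qa_i=a_{i+1}$. The operator $T=Q-I$ is invertible on $H$ and has a polar decomposition $T=U|T|$ with $U$ orthogonal. Put $\ell=KU$. Then
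$$\langle\ell(a_i),a_{i+1}-a_i\rangle=K\langle a_i,|T|a_i\rangle .$$
This number does not depend on $i$, because $|T|$ commutes with $Q$. Its sum over $i$ is
$$K\operatorname{tr}|T|=K\sum_{j=1}^{N-1}2\sin\frac{\pi j}N=2K\cot\frac\pi{2N}.$$
Consequently each $a_i$ strictly dominates $a_{i+1}$ as soon as $Kd>N\tan\frac\pi{2N}$. In that case $\|\ell(a_i)\|>1$ for all $i$, and $A$ has no weakly nondominated element.

**Corollary 5.3.** *For an infinite dimensional Hilbert space, $3/2\le c(Y)\le\pi/2$. For every Hilbert space of dimension at least $2$, $c(Y)<c_{\rm mon}(Y)$.*

*Proof.* The lower bound is Theorem 5.1(i). Embedding Example 5.2 in $Y$ gives $c(Y)\le N\tan\frac\pi{2N}$ whenever $\dim Y\ge N-1$. This bound tends to $\pi/2$ as $N\to\infty$, and it equals $\sqrt3$ for $N=3$. Compare with Theorem 4.3. □

### 5.2 General Banach spaces

Outside Hilbert spaces, knowledge of the diameter need not help at all.

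**Theorem 5.4.** *Let $Y$ be the space of all $y\in L^1(\mathbb R/\mathbb Z)$ with mean zero, normed by $\|y\|=\frac12\int_0^1|y|$. For every $\tau\in(1,2]$ there is a compact set $A\subset Y$ with $d/R=\tau$ and the following property. Whenever $KR>1$, there is a skew linear map $\ell$ of norm at most $K$, with $\|\ell(a)\|_*>1$ on $A$, for which $A$ has no local weakly nondominated element. In particular,*
$$c(Y)=c_{\rm mon}(Y)=c_{\rm loc}(Y)=1 .$$

*Proof.* For $x\in Y$ let $X$ be a primitive of $x$, which is periodic, and put
$$\ell(x)(y)=K\int_0^1X(s)y(s)\,ds .$$
This expression does not depend on the choice of the primitive. It is invariant under simultaneous translation of $x$ and $y$, and it vanishes for $x=y$. The oscillation of $X$ is at most $\int_0^1x^+=\|x\|$, so we may choose $X$ with $|X|\le\|x\|/2$. It follows that $|\ell(x)(y)|\le K\|x\|\|y\|$.

Put $\sigma=1-1/\tau\in(0,\frac12]$ and
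$$a_t=\sigma^{-1}\mathbf 1_{[t,t+\sigma]}-1,\qquad A=\{a_t\mid t\in\mathbb R/\mathbb Z\}.$$
For $0\le h\le\frac12$ we have $\|a_{t+h}-a_t\|=\min\{h,\sigma\}/\sigma$. Hence $A$ is compact and $d=1$. Also $\|a_t\|=1-\sigma$, and for every $z\in Y$
$$\int_0^1\|a_t-z\|\,dt=\frac12\int_0^1\!\!\int_0^1|a_0(s)-z(s+t)|\,dt\,ds\ge\|a_0\| .$$
So $R=1-\sigma=1/\tau$.

A primitive of $a_0$ equals $(1-\sigma)s/\sigma$ on $[0,\sigma]$ and $1-s$ on $[\sigma,1]$. For $0<h\le\sigma$, translation invariance therefore gives
$$\begin{aligned}
\ell(a_t)(a_{t+h}-a_t)&=\frac K\sigma\Big(\int_\sigma^{\sigma+h}(1-s)\,ds-\int_0^h\frac{(1-\sigma)s}\sigma\,ds\Big)\\
&=K\Big(R-\frac h{2\sigma}\Big)\|a_{t+h}-a_t\| .
\end{aligned}$$
If $KR>1$, then $a_t$ strictly dominates $a_{t+h}$ for all $t$ and all small $h>0$. This also forces $\|\ell(a_t)\|_*>1$. Letting $\tau\downarrow1$ and using Corollary 2.4 gives the values of the thresholds. □

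## 6 Conclusions

In infinite dimensional Hilbert spaces, the bound $Kd<\sqrt2$ obtained from [6] can be raised exactly to $Kd<\sqrt3$, both for monotone ordering maps and for local nondominated elements. The finer condition $K\varrho<1$ is optimal for these two problems whenever $2R^2/d^2=1-1/N$ with an integer $N\ge2$. We make no sharpness claim for other ratios. In general Banach spaces the constant of [6] is already the best one.

The exact thresholds in general finite dimension remain undetermined. So does the value of $c(Y)\in[3/2,\pi/2]$ for infinite dimensional Hilbert spaces. By Theorem 5.1(ii), a counterexample with $Kd<\pi/2$ would have to contain distinct points at distance less than $d/2$.

Finally, Theorem 4.1 carries over to the minimal elements of [6], which are defined through the cone of the candidate point. Their scalarizing functional $\ell(\bar a)(a-\bar a)+\|a-\bar a\|$ is given by (7) with the sign of the last term reversed. In a Hilbert space, $K\varrho<1$ therefore yields a local minimal element, and a global one if $-\ell$ is monotone.
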